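# Optimal Region Splitting by Merging Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Fukuda, Morimoto, Morishita, and Tokuyama [FMMT96] on region tests for decision trees. Suppose that $n$ tuples with a Boolean objective attribute have been bucketed into an $N\times N$ grid, where $N\le\sqrt n$. The theorem states that, in the unit-cost model, a region of minimum splitting entropy can be found in $O(nN)$ time among based-monotone regions, in $O(nN^2)$ time among connected $x$-monotone regions, and in $O(nN^3)$ time among rectangles and among connected rectilinear convex regions.

The original proof combines hand probing, fast matrix searching, and fractional cascading. Ours needs none of them. We write the maximum weight of a region by using only sums and maxima, and evaluate this expression with the weight parameter left as a variable. Every intermediate value is then a piecewise linear function with $O(n)$ pieces, and every step is a merge of two sorted lists.

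## 1 Introduction

### Decision Trees with Region Tests

The entropy heuristic [Q93] grows a decision tree by choosing, at each node, the test whose splitting of the data has the least entropy. When two numeric attributes are correlated, tests on a single attribute can lead to a large tree. Fukuda et al. [FMMT96] therefore proposed testing whether the pair of values falls in a region of a pixel grid.

The families of regions that they consider can be exponentially large. Their main theorem (Theorem 3.1 of [FMMT96]) shows that the best region can nevertheless be found quickly.

### Earlier Approaches

The original proof maps each region to the point that records its numbers of negative and positive tuples. By concavity, an optimal region corresponds to a vertex of the convex hull of these points. The vertices are enumerated by hand probing [DEY86], which repeatedly asks an oracle for a region of maximum weight. Each family needs its own oracle:

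- For connected $x$-monotone regions, the oracle is a dynamic program [ACKT96, FMMT96b] accelerated by fast matrix searching [AKMSW87].
- For based-monotone regions, it is a query structure that reaches the required speed through fractional cascading [CG86]. The details are omitted in [FMMT96].
- For rectangles and rectilinear convex regions, the proof is also omitted. An algorithm for the latter family was given by Yoda et al. [YFMMT97].

As far as we know, later treatments keep this outline; see [MIM01] and the survey [K00].

### Main Results – One merge for all families

We prove the whole theorem with a single algorithmic tool, the merging of two sorted lists. Instead of calling a maximum-weight algorithm for many values of a parameter $\theta$, we run it on functions of $\theta$. This removes hand probing. It also removes fractional cascading, since there are no queries left to answer. Matrix searching disappears for a separate reason: on each side of its diagonal, the matrix to be searched is a row term plus a column term, so running maxima suffice.

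Several ingredients are borrowed.

- The reduction to vertices of a convex hull comes from [ACKT96, FMMT96], and the table used for $x$-monotone regions comes from [ACKT96, FMMT96b].
- Running a dynamic program on envelopes, or dually on polygons, is the *polytope propagation* of Pachter and Sturmfels [PS04]. It is also used in machine translation [MOTU08, D13].
- Running maxima are a standard way to speed up such programs [B84, FV10].
- The four phases of a rectilinear convex region are used in [YFMMT97] and in polyomino enumeration (see [CoG26]).

Our contribution is the resulting proof. The references above are given for credit only, and no result from them is used.

## 2 Entropy and Grid Regions

### 2.1 Entropy as a concave function

We are given $n$ tuples, each with an objective value in $\{0,1\}$ and each assigned to a pixel of an $N\times N$ grid, where $N\le\sqrt n$. Pixel $(i,j)$ lies in row $i$, counted from the bottom, and column $j$. As usual, arithmetic on $O(\log n)$-bit integers has unit cost, and so does evaluating or comparing entropy values.

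For a set $R$ of pixels, let $x(R)$ and $y(R)$ count the tuples in $R$ with objective values $0$ and $1$, respectively. Let $n_0$ and $n_1$ be these counts for the whole grid. Put

$$\varphi(x,y)=-x\log\frac{x}{x+y}-y\log\frac{y}{x+y},$$

with $\varphi(x,y)=0$ if $xy=0$. The entropy of the splitting into $R$ and its complement is $E(x(R),y(R))$, where

$$E(x,y)=\frac{\varphi(x,y)+\varphi(n_0-x,\;n_1-y)}{n}.$$

**Lemma 2.1** *$E$ is concave on $[0,n_0]\times[0,n_1]$.*

**Proof:** For $x,y\ge0$ we have

$$\varphi(x,y)=\inf_{0<p<1}\{-x\log(1-p)-y\log p\}.$$

Indeed, the infimum is attained at $p=y/(x+y)$ if $xy>0$, and it is $0$ otherwise. An infimum of linear functions is concave. ▮

### 2.2 Families of regions

The *slice* of a region in a column is the set of rows that the region occupies there. An *interval* $[s,t]$ is a nonempty set of consecutive rows. It has two *ends*, the bottom $s$ and the top $t$. We consider four kinds of region.

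- A region is *based-monotone* if each slice has the form $\{1,\dots,h\}$, with $0\le h\le N$.
- A region is *admissible* (connected and $x$-monotone) if it occupies one or more consecutive columns, its slices there are intervals, and neighboring slices share a row.
- An admissible region is *rectilinear convex* if the pixels it occupies in each row are consecutive.
- An admissible region is a *rectangle* if its nonempty slices are all equal.

Thus pixels are connected through their sides; Section 4.2 treats connection through corners. For a family $\mathcal R$, we seek a region $R_{opt}\in\mathcal R$ that minimizes the entropy.

We say that an end moves *outward* from one slice to the next if it is the top and rises, or it is the bottom and falls. The opposite moves are *inward*.

**Lemma 2.2** *An admissible region is rectilinear convex if and only if, from left to right, neither end moves outward after it has moved inward.*

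**Proof:** Write $[s_j,t_j]$ for the slice in column $j$. Suppose that the top moves inward and later outward. Then $t_j>t_{j+1}=\dots=t_k<t_{k+1}$ for some $j<k$. Call the common value $t$. Since neighboring slices share a row, $s_j\le t$ and $s_{k+1}\le t$. Hence row $t+1$ is occupied in columns $j$ and $k+1$, but not in column $k$.

Conversely, suppose that a row is occupied in columns $i$ and $k$ and passes above the slice in column $j$, where $i<j<k$. Then $t_i>t_j<t_k$, so the top moves inward and later outward. Both arguments apply symmetrically to the bottom. ▮

## 3 Computing the Optimal Splitting

### 3.1 Envelopes

For a sign $\sigma\in\{+1,-1\}$ and a real variable $\theta$, define the *weight* of a region and the maximum weight in $\mathcal R$ by

$$w_R(\theta)=x(R)\,\theta+\sigma\,y(R),\qquad U_\sigma(\theta)=\max_{R\in\mathcal R}w_R(\theta).$$

Weights add over disjoint regions. Each $w_R$ is a line, and $U_\sigma$ is the upper envelope of finitely many lines. A *piece* of an envelope is a line that agrees with it on an interval of positive length. Every piece of $U_\sigma$ is $w_R$ for some $R\in\mathcal R$, and its coefficients reveal $x(R)$ and $y(R)$.

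**Lemma 3.1** *For some sign $\sigma$ and some optimal region $R$, the line $w_R$ is a piece of $U_\sigma$.*

**Proof:** Let $Q=\{(x(R),y(R)):R\in\mathcal R\}$. By Lemma 2.1, $E$ attains its minimum over $Q$ at a vertex $v$ of the convex hull of $Q$. The pairs $(a,b)$ for which $v$ is the only maximizer of $ax+by$ over $Q$ form a nonempty open set. Choose one with $b\ne0$, and scale it to the form $(\theta_0,\sigma)$. The line corresponding to $v$ is strictly above all the other lines at $\theta_0$, and hence also near $\theta_0$. ▮

For $k\ge1$, a *$k$-envelope* is the maximum of finitely many lines whose coefficients are integers of absolute value at most $k$. We store it as the left-to-right list of its pieces. Its breakpoints are the intersections of consecutive pieces.

**Lemma 3.2** *A $k$-envelope has at most $2k+1$ pieces. The sum and the maximum of two $k$-envelopes can be computed in $O(k)$ time.*

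**Proof:** The slopes of the pieces are strictly increasing integers in $[-k,k]$, which gives the first claim. Merging the two lists of breakpoints cuts the axis into $O(k)$ intervals on which both functions are linear. On each interval, their sum has one piece and their maximum has at most two. Output these in order, joining equal neighbors. ▮

### 3.2 Recurrences for the maximum weight

Fix $\sigma$. Let $P_j(h)$ be the weight of the lowest $h$ pixels of column $j$, so that $P_j(0)=0$. The interval $I=[s,t]$ in column $j$ has weight $w_j(I)=P_j(t)-P_j(s-1)$. All the lines $P_j(h)$ are obtained in $O(n+N^2)$ time by counting and taking prefix sums.

In what follows, all quantities are functions of $\theta$, and sums and maxima are taken pointwise. It is therefore enough to verify each recurrence for a fixed $\theta$.

**Lemma 3.3** *For based-monotone regions, $U_\sigma$ can be computed in $O(nN)$ time.*

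**Proof:** The heights of the columns can be chosen independently, so

$$U_\sigma=\sum_{j=1}^N\ \max_{0\le h\le N}P_j(h).$$

If column $j$ contains $m_j$ tuples, its $N$ maximum operations involve only $(m_j+1)$-envelopes. By Lemma 3.2, all the maxima together take $O\big(N\sum_j(m_j+1)\big)=O(nN)$ time. The $N-1$ additions involve $n$-envelopes and take $O(n)$ time each. ▮

For example, let $N=2$. Suppose that the pixel counts $(x,y)$, from the bottom up, are $(1,3),(3,1)$ in the first column and $(3,1),(1,3)$ in the second. Then

$$U_{+1}=\max\{0,\ \theta+3,\ 4\theta+4\}+\max\{0,\ 3\theta+1,\ 4\theta+4\}.$$

Its pieces are $0$, $\theta+3$, $5\theta+7$, and $8\theta+8$. This sign therefore supplies the candidates $(0,0)$, $(1,3)$, $(5,7)$, and $(8,8)$.

**Lemma 3.4** *For admissible regions, $U_\sigma$ can be computed in $O(nN^2)$ time.*

**Proof:** Let $F_j(r)$ be the maximum weight of an admissible region that contains pixel $(r,j)$ and has $j$ as its last column. Then $U_\sigma=\max_{j,r}F_j(r)$. Set $F_0(r)=0$. For a fixed $j\ge1$ and rows $r=1,\dots,N$, put

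$$H(r)=\max\{0,F_{j-1}(r)\},\qquad A(r)=\max_{r\le t\le N}P_j(t),\qquad B(r)=\max_{1\le s\le r}\{-P_j(s-1)\}.$$

The regions counted by $F_j(r)$ are exactly those obtained in the following way. Choose a row $k$, and an interval in column $j$ that contains both $k$ and $r$. To its left, attach either nothing or a region counted by $F_{j-1}(k)$.

The best attachment has weight $H(k)$. The best interval has weight $A(\max\{k,r\})+B(\min\{k,r\})$, because its top and bottom can be chosen independently. Separating $k\le r$ from $k\ge r$, we obtain

$$F_j(r)=\max\Big\{A(r)+\max_{k\le r}\big(H(k)+B(k)\big),\ \ B(r)+\max_{k\ge r}\big(H(k)+A(k)\big)\Big\}.$$

The arrays $A$ and $B$ and the two inner maxima are running maxima. Each is computed for all $r$ by one scan of the column. Thus $O(N^2)$ sums and maxima suffice in total. Since $H$, $A$, and $B$ are $n$-envelopes, every intermediate value is a $3n$-envelope, and each operation takes $O(n)$ time by Lemma 3.2. ▮

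**Lemma 3.5** *For rectilinear convex regions and for rectangles, $U_\sigma$ can be computed in $O(nN^3)$ time.*

**Proof:** We paint a region from left to right, passing from one slice to the next by first shrinking and then growing. A set $Z\subseteq\{\text{bottom},\text{top}\}$ records the ends that have been shrunk.

Form a graph with a start node and with two nodes $u(j,I,Z)$ and $v(j,I,Z)$ for each column $j$, interval $I$, and set $Z$. It has four kinds of arc.

1. *Paint* $I$ in column $j$: from the start to $u(j,I,\emptyset)$ and, if $j>1$, from $v(j-1,I,Z)$ to $u(j,I,Z)$. These arcs have weight $w_j(I)$.
2. *Shrink*: from $u(j,I,Z)$ to $u(j,I',Z\cup\{e\})$, where $I'\ne\emptyset$ is $I$ with one row removed at end $e$.
3. *Turn*: from $u(j,I,Z)$ to $v(j,I,Z)$.
4. *Grow*: from $v(j,I,Z)$ to $v(j,I',Z)$, where $I'$ is $I$ with one row added at an end $e\notin Z$.

Arcs of the last three kinds have weight $0$. There are $O(N^3)$ arcs. The graph is acyclic: order the nodes by column, and within a column list the $u$-nodes by decreasing $|I|$ and then the $v$-nodes by increasing $|I|$.

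A nonempty path from the start paints a region whose weight is that of the path. Neighboring slices both contain the interval held at the turn between them, so the region is admissible. An end can move inward only by shrinking, which puts it in $Z$ permanently, and it can move outward only while it is not in $Z$. By Lemma 2.2, the region is rectilinear convex.

Conversely, every rectilinear convex region is painted by some path. Go from each slice $I$ to the next slice $J$ by shrinking to $I\cap J$ and then growing to $J$. This shrinks only the ends that move inward and grows only those that move outward, so Lemma 2.2 shows that every step is allowed.

Hence $U_\sigma$ is the maximum weight of a nonempty path from the start. Discard the unreachable nodes, set $D(\text{start})=0$, and evaluate

$$D(b)=\max_{\text{arcs }a\to b}\{D(a)+\text{weight}(a\to b)\}$$

in the above order. Then $U_\sigma=\max_{b\ne\text{start}}D(b)$. This takes $O(N^3)$ operations. Every intermediate value is a maximum of weights of regions, and thus an $n$-envelope, so Lemma 3.2 gives the bound.

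For rectangles, delete the shrink and grow arcs. ▮

### 3.3 Selecting the region

The lemmas now yield the theorem of Fukuda et al.

**Theorem 3.1** *Let $n$ tuples with a Boolean objective attribute be assigned to an $N\times N$ grid, where $N\le\sqrt n$. In the unit-cost model, a region of minimum entropy can be computed in worst-case time $O(nN)$ for based-monotone regions, $O(nN^2)$ for admissible regions, and $O(nN^3)$ for rectangles and for rectilinear convex regions.*

**Proof:** Compute $U_{+1}$ and $U_{-1}$ by Lemma 3.3, 3.4, or 3.5. Each of their $O(n)$ pieces gives the counts of a region in the family. Evaluate $E$ on these counts, and select a piece $\ell$, of $U_\sigma$ say, with the smallest value. By Lemma 3.1, this value is the minimum entropy.

To obtain the region itself, take a point $\theta^*$ in the interior of the interval on which $U_\sigma=\ell$. All breakpoints are ratios of integers of size $O(n)$, so $\theta^*$ can be taken to be a rational with $O(\log n)$ bits. Run the same recurrence on numbers, with $\theta=\theta^*$, and trace back the choices made at the maxima. This costs $O(N^2)$ time in Lemmas 3.3 and 3.4, and $O(N^3)$ time in Lemma 3.5.

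The result is a region $R\in\mathcal R$ with $w_R(\theta^*)=\ell(\theta^*)$. Near $\theta^*$ we have $w_R\le U_\sigma=\ell$, so the lines $w_R$ and $\ell$ coincide. Thus $R$ has the selected counts and is optimal. ▮

## 4 Generalizations

### 4.1 Other splitting criteria

The only property of entropy that we used is Lemma 2.1. Theorem 3.1 therefore holds for every concave function of $(x,y)$ on $[0,n_0]\times[0,n_1]$ that can be evaluated at unit cost, such as the Gini index of the splitting. The two envelopes do not depend on the criterion, so each further criterion costs only $O(n)$ evaluations and one traceback.

### 4.2 Connection through corners

The same bounds hold if neighboring slices may also touch at a corner only. In Lemma 3.4, let $H(r)$ be the maximum of $0$ and of $F_{j-1}(r')$ over the rows $r'$ with $|r'-r|\le1$.

The proof of Lemma 2.2 needs only $s_j,s_{k+1}\le t+1$, so it remains valid. In the graph for rectilinear convex regions, add arcs of weight $0$ from $u(j,\{r\},Z)$ to $v(j,\{r+1\},Z\cup\{\text{bottom}\})$ whenever $r<N$ and $\text{top}\notin Z$, together with their mirror images. These arcs realize the corner contacts. Each moves one end inward and the other outward under the same rule on $Z$ as before.

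## 5 Concluding Remarks

All four bounds of [FMMT96] follow from concavity, three elementary recurrences, and the merging of sorted lists.

The simplification concerns the worst-case theorem, and it has a price in memory: a table entry holds an envelope instead of a number. Our method also does not reproduce the experimental speedup that Fukuda et al. obtain by branch-and-bound search, and we have made no experiments. For a numerical value of $\theta$, however, the recurrences of Lemmas 3.4 and 3.5 run in $O(N^2)$ and $O(N^3)$ time. They can therefore serve as the oracles of that search, again without matrix searching.

## References

[ACKT96] T. Asano, D. Chen, N. Katoh, and T. Tokuyama, Polynomial-Time Solutions to Image Segmentation. *Proc. 7th ACM-SIAM Symposium on Discrete Algorithms*, 104–113, 1996.

[AKMSW87] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber, Geometric Applications of a Matrix-Searching Algorithm. *Algorithmica* 2: 195–208, 1987.

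[B84] J. Bentley, Programming Pearls: Algorithm Design Techniques. *Communications of the ACM* 27(9), 1984.

[CG86] B. Chazelle and L. Guibas, Fractional Cascading: I. A Data Structuring Technique. *Algorithmica* 1: 133–162, 1986.

[CoG26] A. R. Conway and A. J. Guttmann, k-Convex Polyominoes by Semi-perimeter. arXiv:2606.13845, Appendix A.2, 2026.

[D13] C. Dyer, Minimum Error Rate Training and the Convex Hull Semiring. arXiv:1307.3675, 2013.

[DEY86] D. Dobkin, H. Edelsbrunner, and C. Yap, Probing Convex Polytopes. *Proc. 18th ACM Symposium on Theory of Computing*, 1986.

[FMMT96] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama, Constructing Efficient Decision Trees by Using Optimized Numeric Association Rules. *Proc. 22nd VLDB Conference*, 146–155, 1996.

[FMMT96b] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama, Data Mining Using Two-Dimensional Optimized Association Rules: Scheme, Algorithms, and Visualization. *Proc. ACM SIGMOD Conference*, 13–23, 1996.

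[FV10] P. F. Felzenszwalb and O. Veksler, Tiered Scene Labeling with Dynamic Programming. *Proc. IEEE Conference on Computer Vision and Pattern Recognition*, 2010.

[K00] N. Katoh, Finding an Optimal Region in One- and Two-Dimensional Arrays. *IEICE Transactions on Information and Systems* E83-D(3): 438–446, 2000.

[MIM01] Y. Morimoto, H. Ishii, and S. Morishita, Efficient Construction of Regression Trees with Range and Region Splitting. *Machine Learning* 45, 2001. Preliminary version in *Proc. 23rd VLDB Conference*, 166–175, 1997.

[MOTU08] W. Macherey, F. J. Och, I. Thayer, and J. Uszkoreit, Lattice-Based Minimum Error Rate Training for Statistical Machine Translation. *Proc. Conference on Empirical Methods in Natural Language Processing*, 2008.

[PS04] L. Pachter and B. Sturmfels, Parametric Inference for Biological Sequence Analysis. *Proc. National Academy of Sciences* 101, 2004. arXiv:q-bio/0401033.

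[Q93] J. R. Quinlan, *C4.5: Programs for Machine Learning.* Morgan Kaufmann, 1993.

[YFMMT97] K. Yoda, T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama, Computing Optimized Rectilinear Regions for Association Rules. *Proc. 3rd International Conference on Knowledge Discovery and Data Mining*, 96–103, 1997.
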